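# Privacy Preserving Multi-Agent Planning with Polynomial Overhead Is Equivalent to Oblivious Transfer, Given One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Research on privacy-preserving multi-agent planning seeks algorithms that cost about as much as ordinary search, avoid general secure computation, and still come with a provable bound on what they reveal. We show that, under standard assumptions, this combination is unattainable in the worst case. Call a planner *efficient* if its running time is polynomial in a public bound $N$ on the description length and the number of reachable states. Consider an efficient planner for two honest-but-curious agents that reveals at most the entire public behavior of each agent and $N^{1-\varepsilon}$ further bits, for a constant $\varepsilon>0$. If this guarantee is statistical, the polynomial hierarchy collapses. If it is computational and one-way functions exist, the planner yields oblivious transfer, which in turn yields an efficient planner that reveals only a canonical solution. The exponent is optimal, since $N$ bits describe the whole problem. We also prove time lower bounds for deterministic planners under the non-uniform Exponential Time Hypothesis. Finally, we give an algorithm that uses no cryptography, has the privacy guarantee of Secure MAFS, and is efficient when there are no private actions.

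## 1. Introduction

Organizations that plan together are often willing to say what they can do, but not how they do it. A port operator may tell a rail company which sequences of containers it can release while keeping its yard layout and spare equipment confidential. Distributed search algorithms such as MAFS (Nissim & Brafman, 2014) solve such problems by exchanging states whose private parts are masked, but much may be deducible from these messages. General secure computation (Goldreich, Micali, & Wigderson, 1987) reveals only the result, but it rests on oblivious transfer and is usually considered too expensive for planning.

Beimel and Brafman (2018) proposed a way to occupy the ground between these approaches. An algorithm is *$\beta$-indistinguishable* if what a coalition sees is determined by its own inputs and by a leakage function $\beta$ of the problem. They gave a simulator for Secure MAFS (Brafman, 2015) when $\beta$ is the public projection of the search tree (PST). This guarantee requires no cryptography. It remains to ask whether it, or any guarantee of its kind, can be obtained at a cost comparable to that of non-private search.

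We answer this question for every leakage function that stops short of revealing nearly $N$ bits about the agents' implementations. Our standard of efficiency is generous: a planner may take any time polynomial in the number of reachable states and the description length. Our standard of privacy is also generous. The planner may reveal the *behavior* of each agent, meaning all sequences of public actions that the agent could ever support. This already determines the PST. In addition, it may reveal $N^{1-\varepsilon}$ arbitrary bits. It may be randomized, may return any solution, and need only handle solvable problems. We prove the following for two agents.

- No such planner is statistically private unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ (Theorem 1).
- If one-way functions exist, a computationally private one exists if and only if oblivious transfer exists. In that case there is also an efficient planner that reveals only a canonical solution (Theorem 2). For algorithms with advice, a worst-case hypothesis can replace one-way functions.

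Thus, up to polynomial factors, relaxing strong privacy does not weaken the cryptographic assumption that is needed. Oblivious transfer is a public-key primitive, and has no black-box construction from one-way functions (Impagliazzo & Rudich, 1989).

Theorem 3 gives quantitative bounds for deterministic planners under the non-uniform Exponential Time Hypothesis, including when both local state spaces are small. Theorem 4 locates the difficulty: without private actions, PST-indistinguishability can be achieved efficiently. The version of Secure MAFS analyzed by Beimel and Brafman can be exponentially slower than breadth-first search even then. All our lower bounds concern the worst case, and they do not apply to an honest majority with private channels.

The closest result in planning is due to Tožička, Štolba, and Komenda (2017). They show that a wide class of planners cannot be strongly private, complete and efficient at once. Caspari, Mattmüller, and Schulte (2020) show that an A\*-based Secure MAFS is not strongly private. Our results cover arbitrary protocols and much weaker guarantees.

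In cryptography, the closest result is that statistically hiding the implementation of a 3CNF formula collapses the polynomial hierarchy (Goldwasser & Rothblum, 2007). A planner, however, need not hand over anything from which an agent's behavior can be evaluated, so it need not be an obfuscator. Beimel, Malkin, and Micali (1999) and Harnik, Naor, Reingold, and Rosen (2006) derive oblivious transfer from protocols that reveal only a prescribed function. The latter show that this can happen even for functions that are trivial for unbounded parties. Our protocols choose their output and leak a great deal. To handle the extra leakage we adapt the information-theoretic and minimax arguments that Drucker (2012) developed for instance compression (see also Dell, 2014).

Section 2 describes the model, and Section 3 defines the guarantees and states the theorems. Section 4 develops the lower bounds gradually, starting from a simple case. Section 5 presents the algorithm.

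## 2. The Model

We use the privacy-preserving version of MA-STRIPS (Brafman & Domshlak, 2008) considered by Beimel and Brafman. A problem $\Pi$ consists of local problems
$$\Pi_i=\langle P_i^{\mathrm{prv}},P^{\mathrm{pub}},A_i^{\mathrm{prv}},A_i^{\mathrm{pub}},I_i,I^{\mathrm{pub}},G\rangle,\qquad i=1,\dots,k.$$
These list the private and public propositions, the private and public STRIPS actions of agent $i$, the initial state, and a public goal. Private actions of agent $i$ mention only $P_i^{\mathrm{prv}}$. Its public actions may also mention $P^{\mathrm{pub}}$. The *public projection* $\pi(\Pi)$ omits all private propositions and private actions, and keeps the names and owners of public actions.

A *trace* is the sequence of public actions in some action sequence executable from the initial state. A trace determines the resulting public state. It is a *solution* if that state satisfies $G$. The tree $\mathrm{PST}(\Pi)$ is the prefix tree of the traces, labeled by public states.

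**Definition 1.** The *local automaton* of agent $i$ has the assignments to $P_i^{\mathrm{prv}}$ as states and starts at $I_i$. Its transitions are the agent's actions, with public propositions ignored. The *behavior* $L_i$ is the set of sequences of public actions along its paths from $I_i$.

Private actions commute with the actions of other agents. Hence a sequence is a trace exactly when it is executable in $\pi(\Pi)$ and its restriction to each agent $i$ lies in $L_i$.

The *size* $\|\Pi\|$ is the length of the description of $\Pi$ in bits plus the number of states reachable from the initial state. Non-private breadth-first search takes time polynomial in $\|\Pi\|$. An *$N$-problem* is a solvable problem of size at most $N$.

**Definition 2.** A *planner* is a synchronous protocol in which agent $i$ receives $\Pi_i$, $\pi(\Pi)$ and $N$. It has *time* $T$ if, on every $N$-problem, the agents take at most $T(N)$ steps and the last message is a solution with probability at least $0.95$. It is *efficient* if $T$ is a polynomial.

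Agents are honest but curious and have independent coins. There is no trusted setup. Messages are broadcast, and their sequence is the *transcript*.

Unless called *uniform*, all algorithms may use advice that depends only on $N$ or on the security parameter. The advice is no longer than the running time. This convention covers planners, cryptographic constructions and adversaries.

## 3. Privacy Guarantees

The *view* of a coalition consists of its inputs, its coins and the transcript.

**Definition 3.** Consider any coalition and any two $N$-problems that agree on the public projection, on the value of $\beta$, and on the coalition's local problems. A planner is *perfectly* $\beta$-indistinguishable if the two views are always identically distributed. It is *statistically* $\beta$-indistinguishable if their statistical distance is negligible in $N$. It is *computationally* $\beta$-indistinguishable if circuits of size polynomial in $N$ distinguish them with negligible advantage.

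The definition of Beimel and Brafman implies the perfect version. We use three leakage functions, each of which determines the next:
$$\beta_{\mathrm{beh}}=(\pi(\Pi),L_1,\dots,L_k),\qquad \beta_{\mathrm{PST}}=(\pi(\Pi),\mathrm{PST}(\Pi)),\qquad \beta_{\mathrm{sol}}=(\pi(\Pi),w^*).$$
Here $w^*$ is the lexicographically first shortest solution. The last function expresses strong privacy with a canonical choice of solution. The first hides only how the behaviors are implemented. With unlimited time it is easy to achieve, since each agent can broadcast the minimal deterministic automaton for its behavior.

We allow still more leakage.

**Definition 4.** A function $\beta$ has *excess* $b(N)$ if it takes at most $2^{b(N)}$ values on any set of $N$-problems that share a value of $\beta_{\mathrm{beh}}$.

The three functions above have excess $0$. Adding $b$ bits of arbitrary information, efficiently computable or not, gives excess $b$. The identity function has excess $N$, and the efficient planner that broadcasts all local problems achieves it. So the exponent in the following theorems cannot be improved.

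**Theorem 1.** Let $\varepsilon>0$ be a constant and let $\beta$ have excess $N^{1-\varepsilon}$. If there is an efficient, statistically $\beta$-indistinguishable planner for two agents, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, and so the polynomial hierarchy collapses.

In *oblivious transfer* (OT), a receiver obtains one of a sender's two bits. The receiver learns nothing about the other bit, and the sender learns nothing about the choice. We mean computational security against honest-but-curious parties.

Let $F_m$ be the set of 3CNF formulas with $m$ clauses over $3m$ variables. The following hypothesis is the almost-everywhere form of $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$.

> **(H)** For every polynomial $p$ and all sufficiently large $m$, no nondeterministic circuit of size $p(m)$ recognizes the unsatisfiable formulas of $F_m$.

**Theorem 2.** Assume that one-way functions exist or that (H) holds. Then the following are equivalent.

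1. For some constant $\varepsilon>0$ and some $\beta$ of excess $N^{1-\varepsilon}$, there is an efficient, computationally $\beta$-indistinguishable planner for two agents.
2. There is an efficient, computationally PST-indistinguishable planner for any number of agents.
3. There is an efficient, computationally $\beta_{\mathrm{sol}}$-indistinguishable planner for any number of agents.
4. Oblivious transfer exists.

The *non-uniform Exponential Time Hypothesis* says that satisfiability for $F_n$ has no circuits of size $2^{o(n)}$ (cf. Impagliazzo, Paturi, & Zane, 2001). Call an $N$-problem *explicit* if each local automaton has at most $N$ reachable states.

**Theorem 3.** Assume the non-uniform Exponential Time Hypothesis. A deterministic, perfectly $\beta_{\mathrm{beh}}$-indistinguishable planner for two agents cannot have time $2^{N^{o(1)}}$. Even if all requirements are restricted to explicit $N$-problems, it cannot have time $2^{(\log N)^\gamma}$ for a constant $\gamma<3/2$.

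For a trace $w$, let $R(w)$ be the set of states reachable by action sequences with trace $w$. Let $K(\Pi)$ be the number of distinct sets $R(w)$. Without private actions these sets are singletons, so $K(\Pi)\le\|\Pi\|$.

**Theorem 4.** Consider uniform, deterministic, perfectly PST-indistinguishable planners for any number of agents that return a shortest solution.

1. There is one whose running time on solvable problems is polynomial in $\|\Pi\|+K(\Pi)$. In particular, it is efficient on problems without private actions.
2. There is one that is efficient on all $N$-problems if and only if $\mathrm{P}=\mathrm{NP}$.

## 4. The Cost of Indistinguishability

We begin with optimal planners that reveal only the PST. We then allow, in turn, the whole behaviors and arbitrary solutions, extra leakage, and computational privacy.

### 4.1 A Simple Case

In all our problems two agents, Alice and Bob, spell a word in $\{0,1\}^\ell$. For $t=1,\dots,\ell$, Alice performs a public action $\mathrm{say}(t,c)$ with $c\in\{0,1\}$, and Bob must answer with $\mathrm{echo}(t,c)$. Then Alice performs her action $\mathrm{ok}$, and Bob performs his, which achieves the goal. The public propositions record only the position, whose turn it is, and the bit to be echoed. There are $O(\ell)$ reachable public states.

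We use two kinds of local problems. A *cube* is a subset of $\{0,1\}^\ell$ obtained by fixing some coordinates.

- A *cube agent* has one private action for each cube in a list, and must begin by performing exactly one of them. That action sets private propositions allowing precisely the bits consistent with the cube. The agent then spells a word of the cube in order, and may perform $\mathrm{ok}$. Its behavior depends only on the union of its cubes. Its local automaton has $O(\ell)$ reachable states per cube.
- A *checker* for a set $S$ can spell every word in order, and can then perform $\mathrm{ok}$ exactly when the word is in $S$. Its behavior depends only on $S$.

**Claim 1.** An efficient planner of the kind considered in Theorem 4 implies $\mathrm{P}=\mathrm{NP}$.

*Proof.* Let $\varphi\in F_m$ and $\ell=3m$. Give Alice a *detour* of $2\ell+3$ public actions that lead from the initial public state to the goal and mention no private proposition. Every problem is now solvable, and spelling a word is shorter than the detour.

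Let $A_\varphi$ be the cube agent that has, for each clause, the cube of assignments violating it. (Empty sets are always omitted from lists of cubes.) Let $A_*$ have the single cube $\{0,1\}^\ell$. Let $B_\emptyset$ and $B_w$ be checkers for $\emptyset$ and $\{w\}$. One polynomial $N(m)$ bounds the sizes of all the resulting problems. Write $\tau(A,B)$ for the transcript.

If $\varphi$ is unsatisfiable, then $A_\varphi$ and $A_*$ have the same behavior, so $\tau(A_\varphi,B_\emptyset)=\tau(A_*,B_\emptyset)$.

Suppose that this equality holds although $w$ satisfies $\varphi$. Since $A_\varphi$ cannot spell $w$, replacing $B_\emptyset$ by $B_w$ does not change its PST. Hence $\tau(A_\varphi,B_w)=\tau(A_*,B_\emptyset)$. Each message depends only on its sender's input and on earlier messages, so by induction $\tau(A_*,B_w)$ is this same transcript. It announces the detour, although spelling $w$ is a shorter solution. This is a contradiction.

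Comparing the two transcripts therefore decides satisfiability. ∎

### 4.2 Using Locks

This argument fails if Bob may reveal his behavior, since he can then announce $w$. It also fails if the planner may always take the detour. We replace it by a symmetric construction in which each agent holds a key to a lock of the other. A key affects its holder's behavior only if the holder's own lock can be opened.

A *slot* is a tuple $(\varphi,u,\psi,z)$. The formulas $\varphi,\psi\in F_m$ are *Alice's lock* and *Bob's lock*. The *key* $u$, held by Bob, is either absent or a satisfying assignment of $\varphi$. The key $z$, held by Alice, is either absent or a satisfying assignment of $\psi$. A slot is *open* if both keys are present. A *stage* consists of two slots $(\varphi_j,u_j,\psi_j,z_j)$, for $j\in\{0,1\}$, at least one of which is open.

A stage defines a problem on words $jxy$, where $j\in\{0,1\}$ and $x,y\in\{0,1\}^{3m}$.

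- Alice is a cube agent. For each $j$ and each clause of $\varphi_j$, she has the cube of words $jxy$ in which $x$ violates that clause. If $z_j$ is present, she also has the *key cube* of words $jxz_j$ with $x$ arbitrary.
- Bob is a checker for the set of words $ju_jy$ such that $u_j$ is present and $y$ satisfies $\psi_j$.

Bob processes each bit by a short sequence of private actions. He stores $j$ and a flag saying that $u_j$ is present and agrees with the bits of $x$ seen so far. If the flag is still set after $x$, he stores $y$ and then checks $\psi_j$ clause by clause. Otherwise he discards the bits of $y$.

Let $\mathsf{Yes}$ and $\mathsf{No}$ be the satisfiable and unsatisfiable formulas of $F_m$.

**Claim 2.** These problems have size polynomial in $m$ and satisfy the following.

- **(P1)** The public projection depends only on $m$. Each agent can construct its local problem from the locks and its own keys, in time polynomial in the size bound.
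- **(P2)** The solutions spell exactly the words $ju_jz_j$ for which slot $j$ is open.
- **(P3)** If $\varphi_j\in\mathsf{No}$, Alice's behavior is the same with or without $z_j$. If $\psi_j\in\mathsf{No}$, Bob's behavior is the same with or without $u_j$.

*Proof.* Since $u_j$ violates no clause of $\varphi_j$, only Alice's key cube can contain a word beginning with $ju_j$. This gives (P2). It also shows that, in every reachable state, the part of $y$ stored by Bob is empty or a prefix of $z_j$. Thus only polynomially many of his local states occur. The same holds for Alice's local states and the public states, which gives the size bound. Property (P1) is immediate.

If $\varphi_j$ is unsatisfiable, the clause cubes already cover the key cube. If $\psi_j$ is unsatisfiable, Bob accepts no word beginning with $j$, with or without the key. This gives (P3). ∎

A *chain* of $M$ stages runs them in sequence, on disjoint propositions and actions. Each agent's $\mathrm{ok}$ deletes its private propositions for the current stage and initializes those for the next. Bob's $\mathrm{ok}$ also starts the next stage publicly. The goal is to finish stage $M$.

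The solutions of a chain are the concatenations of solutions of its stages. An agent's behavior in the chain is determined by its behaviors in the stages. There are $O(Mm)$ reachable public states, and each occurs with $\mathrm{poly}(m)$ local states of each agent. The description has length $M\cdot\mathrm{poly}(m,\log M)$. So for $m\ge2$ and $M\le2^m$, every chain is an $N$-problem with
$$N=Mm^c,$$
where $c$ is an absolute constant.

We may assume $\varepsilon<1$. For $b=N^{1-\varepsilon}$ we have
$$b/M\le m^cM^{-\varepsilon}.\tag{1}$$
This is below any prescribed inverse polynomial in $m$ when $M$ is a sufficiently large polynomial.

### 4.3 Leaking More Bits

A stage is *full* if all four keys are present. A *template* is obtained from a full stage by erasing one lock and the key to that lock. The remaining key of the same slot is the template's *switch*. It is held by the agent whose lock was erased.

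Let $\vec h$ be a sequence of $M$ templates, $\vec\chi\in F_m^M$, and $\vec a\in\{0,1\}^M$. The chain $\Pi(\vec h,\vec\chi,\vec a)$ is defined as follows. Stage $i$ is $h_i$ with $\chi_i$, without a key, in place of the erased lock. Its switch is present exactly when $a_i=1$. The other slot is open, so the chain is an $N$-problem.

We first show that privacy hides most switches when the inserted locks cannot be opened.

**Claim 3.** Let $\beta$ have excess $b$. Fix $\vec h$, $\vec\chi\in\mathsf{No}^M$, and one agent. Let $J$ be the set of stages whose switch this agent holds, and fix the bits $a_i$ for $i\notin J$. For $i\in J$, let $D_i$ be a Boolean function of the other agent's view. Suppose that $\mathbb E D_i$ differs by at most $\eta$ between any two of the resulting chains with the same value of $\beta$. Then, when the bits in $J$ are uniform,
$$\sum_{i\in J}\bigl|\,\mathbb E[D_i\mid a_i=1]-\mathbb E[D_i\mid a_i=0]\,\bigr|\le2\eta M+\sqrt{2bM}.$$

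*Proof.* By (P3), all these chains have the same behaviors. So $Z=\beta(\Pi(\vec h,\vec\chi,\vec a))$ takes at most $2^b$ values. Let $d_i$ be the statistical distance between the distributions of $Z$ given $a_i=0$ and given $a_i=1$.

Choose one representative chain for each value of $Z$. Replacing every chain by its representative changes each conditional expectation by at most $\eta$. After the replacement, the view depends on $\vec a$ only through $Z$. Hence the $i$th summand is at most $2\eta+d_i$.

Pinsker's inequality gives $I(a_i;Z)\ge d_i^2/(2\ln2)$. The bits are independent, so $\sum_iI(a_i;Z)\le H(Z)\le b$. By Cauchy–Schwarz, $\sum_id_i\le\sqrt{2bM}$. ∎

Now let all of $\vec a$ be uniform. Define $\Delta_i(\vec h,\vec\chi)$ as the statistical distance between the transcripts on $\Pi(\vec h,\vec\chi,\vec a)$ given $a_i=0$ and given $a_i=1$. Correctness forces some switch to be visible when the inserted lock can be opened.

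**Claim 4.** Fix $i$, and fix $h_j,\chi_j$ for all $j\ne i$. Let $\sigma$ be a full stage. Consider the four choices of $(h_i,\chi_i)$ in which $h_i$ is a template of $\sigma$ and $\chi_i$ is the lock erased from it. The four values of $\Delta_i$ sum to at least $0.4$.

*Proof.* Run the planner with $\sigma$ as stage $i$ and with uniform switches elsewhere. For one of the two slots of $\sigma$, the planner announces a solution through that slot with probability at least $0.475$.

Let $P_{rs}$ be the distribution of the transcript when Alice's key in this slot is present iff $r=1$, and Bob's is present iff $s=1$. With both keys absent, no solution uses the slot. So a sequence that uses it is announced with probability at most $0.05$. Writing $d$ for statistical distance, we get $d(P_{11},P_{00})\ge0.425$.

Regard the other switches as private coins of their holders. Then $P_{rs}(\tau)=f_r(\tau)g_s(\tau)$, where the two factors are the probabilities that Alice's and Bob's coins are consistent with $\tau$.

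For $P_{00}(\tau)>0$, put $p=\min(1,f_1/f_0)$ and $q=\min(1,g_1/g_0)$. Since $pq\ge p+q-1$, at every such $\tau$,
$$\min(P_{11},P_{00})\ge P_{00}\,pq\ge\min(P_{10},P_{00})+\min(P_{01},P_{00})-P_{00}.$$
Summing over $\tau$ gives
$$d(P_{11},P_{00})\le d(P_{10},P_{00})+d(P_{01},P_{00}).$$
The terms on the right are the values of $\Delta_i$ obtained by erasing Alice's lock and Bob's lock in this slot. ∎

A *test* $\theta$ consists of an index $i$, templates $\vec h$, and formulas $\chi_j\in\mathsf{No}$ for $j\ne i$. Write $\Delta_\theta(\chi)$ for $\Delta_i(\vec h,\vec\chi)$ with $\chi_i=\chi$. The two distributions being compared can be sampled without a satisfying assignment of $\chi$.

Say that the planner is *$\eta$-close at $N$* if, for this $N$, every pair of single-agent views in Definition 3 has statistical distance at most $\eta$.

**Claim 5.** Let $\beta$ have excess $b$. Suppose that the planner is $\eta$-close at $N$ and that $4\eta+3\sqrt{b/M}\le10^{-4}$. Then there is a list of $\mathrm{poly}(m)$ tests over which the average of $\Delta_\theta(\chi)$ is at least $0.08$ for every $\chi\in\mathsf{Yes}$, and at most $0.01$ for every $\chi\in\mathsf{No}$.

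*Proof.* Consider the finite zero-sum game in which one player picks $\theta$ and the other picks $(\chi,\chi')\in\mathsf{Yes}\times\mathsf{No}$. The first player receives $\Delta_\theta(\chi)-100\Delta_\theta(\chi')$.

Fix a mixed strategy of the second player, with marginals $\mu$ and $\nu$. Fix a satisfying assignment for each formula in $\mathsf{Yes}$. The first player responds with the following independent choices:

- The index $i$ is uniform.
- Each $\chi_j$ is drawn from $\nu$.
- Each $h_j$ comes from a full stage with four independent locks drawn from $\mu$, by erasing a uniformly chosen lock.

The pair $(h_i,\chi)$ is distributed as a template of such a stage together with its erased lock. Claim 4 therefore gives $\mathbb E\Delta_\theta(\chi)\ge0.1$.

With $\chi'$ in position $i$, all inserted locks are in $\mathsf{No}$, and $i$ is independent of $(\vec h,\vec\chi)$. For fixed $(\vec h,\vec\chi)$, let $D_i$ be a function of the transcript that attains the distance $\Delta_i$. Apply Claim 3 to each agent, averaging over the other agent's switches. This gives
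$$\frac1M\sum_i\Delta_i\le4\eta+2\sqrt{2b/M}\le10^{-4}.$$
So the expected payoff is at least $0.09$.

By the minimax theorem, one distribution on tests achieves $0.09$ against every pair $(\chi,\chi')$. The payoff is bounded and there are $2^{O(m\log m)}$ pairs. By Hoeffding's inequality and a union bound, some list of $O(m\log m)$ tests has average payoff at least $0.08$ against every pair. Both conclusions follow because $0\le\Delta_\theta\le1$. ∎

We use the following result.

**Fact 1** (Xiao, 2009; see Dell, 2014, Theorem 5). For constants $\delta<\delta'$, deciding whether two circuits sample distributions at statistical distance at most $\delta$ or at least $\delta'$ is in $\mathrm{NP/poly}\cap\mathrm{coNP/poly}$.

*Proof of Theorem 1.* By (1), choose a polynomial $M(m)$ with $b/M\to0$. Claim 5 then applies for all large $m$, and we take its list as advice.

Given $\chi\in F_m$ and a bit $a$, let $X_a$ be the following distribution. Pick a test from the list, set its switch $a_i$ to $a$, choose the other switches uniformly, and run the planner. Output the test and the transcript.

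Both $X_0$ and $X_1$ have polynomial-size sampling circuits that can be constructed from $\chi$ and the advice. Their distance is the average of $\Delta_\theta(\chi)$. By Fact 1, the unsatisfiable formulas of $F_m$ have nondeterministic circuits of polynomial size. ∎

### 4.4 Oblivious Transfer

We now assume only computational privacy. We use three known results.

**Fact 2** (Håstad, Impagliazzo, Levin, & Luby, 1999; Goldreich, 1990). Pseudorandom generators exist if one-way functions do. They also exist if two efficiently samplable ensembles are computationally indistinguishable and have statistical distance above a positive constant for all large lengths. These constructions are black-box, so they apply to algorithms with advice.

**Fact 3** (Kilian, Kushilevitz, Micali, & Ostrovsky, 2000). Honest-but-curious parties can implement OT, with negligible statistical error, using polynomially many calls to a functionality that gives both of them the AND of their input bits.

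**Fact 4** (Wullschleger, 2007, Chapter 7). There is a constant $c_0>0$ with the following property. Suppose an efficient protocol implements OT on random inputs with error probability at most $c_0$. Suppose also that each efficient honest-but-curious party predicts the bit hidden from it with advantage at most $c_0$. Then OT exists.

**Claim 6.** Statement 1 of Theorem 2 and (H) together imply that pseudorandom generators exist.

*Proof.* Choose $M(m)$ and $N(m)$ as in the proof of Theorem 1. For every large $m$ such that the planner is $10^{-5}$-close at $N(m)$, that proof gives a nondeterministic circuit for unsatisfiability. Its size is bounded by a fixed polynomial. By (H), there are only finitely many such $m$.

So for every large $m$, some pair of views in Definition 3 has distance above $10^{-5}$. With the two problems as advice, these views are efficiently samplable. They are computationally indistinguishable, and Fact 2 applies. ∎

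Let $\mathrm{Gen}:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$ be a pseudorandom generator. The Cook–Levin reduction maps each $v\in\{0,1\}^{2\kappa}$ to a formula in $F_m$ that is satisfiable exactly when $v$ is in the image of $\mathrm{Gen}$. Here $\kappa\le m\le\mathrm{poly}(\kappa)$, and a preimage of $v$ efficiently yields a satisfying assignment.

A *live lock* is the formula of $\mathrm{Gen}(s)$ for a uniform seed $s$. Its sampler knows a key. A *dead lock* is the formula of a uniform $v$, and is unsatisfiable except with probability $2^{-\kappa}$. Without the key, the two are computationally indistinguishable. This use of a generator is familiar from witness encryption (Garg, Gentry, Sahai, & Waters, 2013).

Algorithm 1 computes an AND in one slot of a long chain. The other stages absorb the planner's leakage.

> **Algorithm 1: AND from a planner.** Alice has a bit $e_A$ and Bob has a bit $e_B$.
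>
> 1. Alice makes the following independent choices and announces all the coins used.
>    - She picks a uniform $i\in\{1,\dots,M\}$.
>    - For each $j\ne i$, she picks a dead lock $\chi_j$ and a template $h_j$. The template comes from four live locks by erasing a uniformly chosen one.
>    - In stage $i$, she picks a uniform *working slot*. She fills the other slot with two live locks and their keys.
> 2. For each $j\ne i$, the holder of the switch privately picks a uniform $a_j$.
> 3. Alice samples and announces the lock $\psi$ of the working slot. If $e_A=1$, it is live and she holds its key. Otherwise it is dead and has no key. Bob supplies $\varphi$ in the same way, according to $e_B$.
> 4. The agents run the planner on the resulting chain.
> 5. They output $1$ iff the announced sequence uses the working slot in stage $i$ and spells there satisfying assignments of $\varphi$ and $\psi$.

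**Claim 7.** Assume Statement 1 of Theorem 2 and a pseudorandom generator. For every constant $d$, there is an efficient protocol for AND with negligible error and the following guarantee. An efficient party with input $0$ distinguishes the other party's two inputs with advantage at most $\kappa^{-d}$, for large $\kappa$.

*Proof.* Every chain in Algorithm 1 is an $N$-problem, so the algorithm runs in polynomial time when $M$ is polynomial.

If an input is $0$, the output is $1$ with probability at most $2^{-\kappa}$. If both inputs are $1$, stage $i$ is full and has four independent live locks. The identity of the working slot is then independent of the planner's inputs. So the output is $1$ with probability at least $0.475$.

For privacy, let $e_B=0$; the case $e_A=0$ is symmetric. Consider Bob's view in three experiments.

- In the first, $e_A=1$.
- In the second, Alice sends a live $\psi$ but leaves its key out of her local problem.
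- In the third, $e_A=0$.

The last two experiments use the seed of $\psi$ only through the announced formula. By pseudorandomness they are computationally indistinguishable.

In the first two, stage $i$ is a template $h_i$ filled with the dead lock $\chi_i=\varphi$. Alice's key is its switch, and the experiments correspond to $a_i=1$ and $a_i=0$.

The distribution of $(i,\vec h,\vec\chi)$ has the following description. Draw all $M$ templates and dead locks independently as in Step 1, and draw a uniform $i$. Then condition on $i\in J$, where $J$ is the set of stages whose switch Alice holds. This event has probability $1/2$.

Fix a polynomial-size distinguisher. Fix also Bob's switches and the coins generating $\vec h$ and $\vec\chi$. Except with negligible probability, $\vec\chi\in\mathsf{No}^M$. For each $i\in J$, the distinguisher now becomes a polynomial-size circuit $D_i$ applied to Bob's view of the planner. By computational $\beta$-indistinguishability, the hypothesis of Claim 3 holds with a negligible $\eta$. Averaging its conclusion, the advantage between the first two experiments is at most
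$$\frac2M\bigl(2\eta M+\sqrt{2bM}\bigr)+\mathrm{negl}(\kappa)\le3\sqrt{b/M}+\mathrm{negl}(\kappa).$$

Run Algorithm 1 independently $\kappa$ times and output the OR of the results. The error becomes negligible. By a hybrid argument, the advantage is at most $3\kappa\sqrt{b/M}+\mathrm{negl}(\kappa)$. By (1), we can choose a polynomial $M$ with $b/M\le\kappa^{-2d-4}$. ∎

*Proof of Theorem 2.* The implications $3\Rightarrow2\Rightarrow1$ follow from the definitions.

For $1\Rightarrow4$, Fact 2 or Claim 6 supplies a generator, so Claim 7 applies. In its protocol, a party with input $1$ learns the other input from the output, and can simulate its view by running the protocol. A party with input $0$ can simulate its view, up to advantage $\kappa^{-d}$, by running the protocol on two zeros.

Substitute this protocol for the calls in Fact 3, choosing $d$ so that the number of calls is $o(\kappa^d)$. A hybrid argument over the calls gives an OT protocol with negligible error and advantages $o(1)$. Fact 4 then gives OT.

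For $4\Rightarrow3$, there is a circuit of size $\mathrm{poly}(N)$ that computes $w^*$ from the padded local problems. It builds the graph of reachable states and computes distances to the goal, counting only public actions. It then extends $w^*$ greedily, maintaining the set of states reachable with the current prefix.

Given OT, any polynomial-size circuit can be evaluated so that honest-but-curious coalitions of any size learn only its output (Goldreich et al., 1987; Goldreich, 2004). The private channels this requires can be implemented over broadcast, since OT implies key agreement (Gertner, Kannan, Malkin, Reingold, & Viswanathan, 2000). ∎

### 4.5 Explicit Problems

In Section 4.2, Bob's local automaton can have exponentially many states, although few of them occur in reachable global states. We now give a construction in which both agents are cube agents.

By the near-linear PCP theorem (Dinur, 2007), there are a constant $\rho>0$ and a polynomial-time reduction from $F_n$ to $F_m$, where $m=n\,\mathrm{polylog}\,n$, with the following properties. Satisfiable formulas are mapped to satisfiable formulas. Unsatisfiable formulas are mapped to formulas in which every assignment violates at least $\rho m$ clauses. In this subsection, $\mathsf{No}$ denotes the formulas of the latter kind.

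Write $[m]=\{1,\dots,m\}$ and set
$$\delta=m^{-1/3},\qquad s=\lceil16/(\rho\delta)\rceil,\qquad g=4^s,\qquad r=\lceil(2/\delta)\ln(2g)\rceil.$$

**Claim 8.** For large $m$, there are sets $B_1,\dots,B_g\subseteq[m]$ of size at most $2\delta m$ and a relation $E\subseteq[g]\times[g]$ with the following properties.

1. For every $V\subseteq[m]$ with $|V|\ge\rho m$, fewer than $s$ indices $p$ have $|B_p\cap V|<\delta|V|/2$.
2. For every $X\subseteq[g]$ with $|X|\le s$, some $q$ satisfies $(X\times\{q\})\cap E=\emptyset$, and some $p$ satisfies $\{p\}\times X\subseteq E$.

*Proof.* Put each element in each $B_p$ independently with probability $\delta$. By Chernoff bounds, the size condition fails with probability at most $ge^{-\delta m/3}$. Property 1 fails with probability at most
$$2^mg^se^{-s\delta\rho m/8}\le2^mg^se^{-2m}.$$
Both bounds tend to zero, since $s=O(m^{1/3})$.

Choose $E$ uniformly, as in the tournament argument of Erdős (1963). It suffices to consider $|X|=s$. Property 2 then fails with probability at most $2g^s(1-2^{-s})^g\le2\cdot4^{s^2}e^{-2^s}$, which also tends to zero. ∎

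For slot $j$, with contents $(\varphi,u,\psi,z)$, the agents have the following cubes of words $jxy$.

- Alice has an *ordinary cube* for each $q\in[g]$, each set $C\subseteq[m]$ of size at most $r$ that meets every $B_p$ with $(p,q)\in E$, and each assignment to the variables of the clauses of $\psi$ indexed by $B_q$ that satisfies those clauses. The cube requires $y$ to extend this assignment, and $x$ to violate all clauses of $\varphi$ indexed by $C$.
- Bob has an ordinary cube for each $p\in[g]$, each set $C'\subseteq[m]$ of size at most $r$ that meets every $B_q$ with $(p,q)\notin E$, and each assignment to the variables of the clauses of $\varphi$ indexed by $B_p$ that satisfies those clauses. The cube requires $x$ to extend this assignment, and $y$ to violate all clauses of $\psi$ indexed by $C'$.
- If $z$ is present, Alice has the key cube $y=z$. If $u$ is present, Bob has the key cube $x=u$.

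**Claim 9.** These problems are explicit $N$-problems with $N=2^{O(m^{2/3}\log m)}$. They satisfy (P1)–(P3), with the objects of Claim 8 as advice.

*Proof.* In each slot, an agent has at most $g(m+1)^r2^{6\delta m}+1$ cubes, and $r=O(m^{2/3})$. This gives the size bounds and (P1).

For (P2), take an ordinary cube $(q,C)$ of Alice and an ordinary cube $(p,C')$ of Bob in the same slot. If $(p,q)\in E$, then $C$ meets $B_p$. So the first cube violates a clause of $\varphi$ that the second satisfies. If $(p,q)\notin E$, the cubes conflict on a clause of $\psi$ in the same way. In either case they are disjoint.

Property 2 of Claim 8, applied to singletons, shows that $C$ and $C'$ are nonempty. Since keys are satisfying assignments, each key cube is disjoint from the other agent's ordinary cubes. The two key cubes meet exactly in $juz$. This proves (P2).

For (P3), let $\varphi\in\mathsf{No}$ and take a word $jxz$ in Alice's key cube. Let $V$ be the set of clauses of $\varphi$ violated by $x$. Let $X$ be the set of exceptional indices for $V$ in property 1, and choose $q$ as in property 2. Then every $p$ with $(p,q)\in E$ has $|B_p\cap V|\ge\delta|V|/2$.

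A sample of $r$ independent uniform elements of $V$ misses any one such $B_p$ with probability at most $e^{-\delta r/2}\le1/(2g)$. Hence some $C\subseteq V$ of size at most $r$ meets them all. Together with $q$ and the restriction of $z$, it defines an ordinary cube containing $jxz$. So Alice's key cube does not change the union of her cubes.

The argument for Bob is the same, using the other half of property 2. ∎

*Proof of Theorem 3.* Claims 3–5 use only (P1)–(P3) and the size bound, so they hold for both constructions. Apply Claim 5 with $M=1$ and $b=\eta=0$. The planner is deterministic and there are no other switches. Thus $\Delta_\theta(\chi)$ is $0$ or $1$, and is found by comparing two transcripts. This separates $\mathsf{Yes}$ from $\mathsf{No}$ by circuits of size $\mathrm{poly}(N+T(N))$.

For the construction of Section 4.2, $N=\mathrm{poly}(m)$. Time $2^{N^{o(1)}}$ then gives circuits of size $2^{o(m)}$ for satisfiability in $F_m$.

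For the explicit construction, we may assume $\gamma\ge1$. Composing with the PCP reduction gives circuits for $F_n$ of size $2^{n^{2\gamma/3}\mathrm{polylog}\,n}=2^{o(n)}$. Both conclusions contradict the hypothesis. ∎

## 5. A PST-Indistinguishable Algorithm with Duplicate Detection

The breadth-first version of Secure MAFS given by Beimel and Brafman merges states only when they agree on the IDs of all other agents. This can be costly even when nothing is private. Take the spelling problem of Section 4.1 with no private propositions. By induction on the level, distinct prefixes receive distinct IDs from the agent that acted last. So that algorithm sends at least $2^\ell$ states, although only $O(\ell)$ are reachable.

Merging nodes whose private states are equal would repair this, but the PST does not determine such equalities. Instead, we represent each level of the PST in a canonical form. For the first part of Theorem 4 this form is essentially a reduced decision diagram (Bryant, 1986). Automata have been exchanged before in factored planning (Fabre, Jezequel, Haslum, & Thiébaux, 2010), and Goldwasser and Rothblum (2007) observed that reduced diagrams hide implementations.

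A *layered automaton* of depth $d$ has layers $0,\dots,d$, with one initial node in the first and one accepting node in the last. Its edges join consecutive layers and are labeled by public actions. It may be nondeterministic. A *canonical form* maps each layered automaton to an equivalent one that depends only on its language, and in which every node lies on an accepting path. The empty language is represented by the empty automaton.

Let $W_d$ be the set of traces of length $d$. Let $W_d^i$ be the set of those that end with an action of agent $i$.

> **Algorithm 2: Canonical Forward Search.**
>
> 1. Set $d\gets0$, and let $\mathcal A_0$ accept the empty word.
> 2. While $\mathcal A_d$ accepts no solution:
>    - Each agent $i$ computes an automaton for $W^i_{d+1}$ from $\mathcal A_d$ and $\Pi_i$, and broadcasts its canonical form.
>    - Each agent sets $\mathcal A_{d+1}$ to the canonical form of the union of these automata.
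>    - Set $d\gets d+1$.
> 3. Announce the lexicographically first solution accepted by $\mathcal A_d$.

To compute its automaton, agent $i$ explores triples consisting of a node of $\mathcal A_d$, a public state, and a state of its local automaton. It follows the edges of $\mathcal A_d$, allowing its own private actions before and after each one. In layer $d$, it adds an edge to a new accepting node for each of its public actions that can be applied, possibly after private actions.

**Claim 10.** For any canonical form, Algorithm 2 is perfectly PST-indistinguishable. On a solvable problem it returns $w^*$ after at most $\|\Pi\|$ iterations. Apart from computing canonical forms, each iteration takes time polynomial in $\|\Pi\|$ and in the sizes of the canonical automata.

*Proof.* A trace can be extended by an action of agent $i$ exactly when the public preconditions hold and $L_i$ permits the extension. By induction, $\mathcal A_d$ accepts $W_d$, and agent $i$ sends the canonical form of $W^i_{d+1}$. Every message is thus a function of $\beta_{\mathrm{PST}}$, and the output is $w^*$. A shortest solution is shorter than the number of reachable states.

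Every path from the initial node of $\mathcal A_d$ spells a trace. So the public and local states in each explored triple are parts of one reachable global state. There are therefore at most $\|\Pi\|$ triples per node of $\mathcal A_d$. The same bound applies to the product of $\mathcal A_d$ with the public states, in which solutions are found by graph search. ∎

*Proof of Theorem 4.* For the first part, compute the canonical form by determinizing, trimming and minimizing. Number the nodes by the lexicographically first word reaching them.

The continuations of a trace $w$ depend only on $R(w)$. So the canonical automata for $W_d$ and $W_d^i$ have at most $K(\Pi)$ nodes per layer. The subset constructions obey the same bound. Indeed, in an agent's automaton or in the union, the set of nodes reached by $w$, if nonempty, is determined by $|w|$ and $R(w)$. Claim 10 now gives time polynomial in $\|\Pi\|+K(\Pi)$.

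For the second part, necessity is Claim 1. For sufficiency, take the equivalent layered automaton with the shortest encoding, breaking ties lexicographically, and trim it. Equivalence of layered automata is in $\mathrm{coNP}$. This canonical form can therefore be found bit by bit with an oracle in the polynomial hierarchy, and in polynomial time if $\mathrm{P}=\mathrm{NP}$.

Using reachable states as nodes gives layered automata for $W_d$ and $W_d^i$ with at most $\|\Pi\|$ nodes per layer. So the canonical automata have size polynomial in $\|\Pi\|$, and Claim 10 completes the proof. ∎
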